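# The Sample Complexity of the Hilbert Sinkhorn Divergence for Every Bounded Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert Sinkhorn divergence (HSD) is the entropic transport cost between two distributions embedded in a reproducing kernel Hilbert space. Known bounds on its sample complexity depend on a basis size, a covering number or an exponential of the diameter, and they do not say how many samples a given kernel requires. We answer this question for every bounded kernel, at accuracies finer than the regularization $\epsilon$. The answer is a "Sinkhorn dimension", defined by the submatrices of the Gibbs kernel that can be rescaled to be nearly diagonal. It determines the sample complexity of the empirical HSD up to logarithmic factors, and that of the best estimator up to a subpolynomial factor. As applications, we find the exact exponential rate for kernels whose rank is proportional to $1/\epsilon$, and the joint dependence on bandwidth, regularization and accuracy for the Gaussian kernel.

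## 1. Introduction

Entropic optimal transport compares distributions through a ground cost, and a kernel adapts that cost to nonlinear data. Li et al. [13] introduced the HSD for this purpose. Their sample complexity theorem [13, Thm. 4] gives accuracy $\epsilon\eta$ with confidence $1-\delta$ once

$$n\ge 2M_0^2\big(\log(2/\delta)+m_0\log(24M_0/\eta)\big)/\eta^2. \tag{1}$$

It assumes that the functions involved have norm at most $M_0$ and are spanned by $m_0$ basis functions.

**Related work.** Results on the empirical entropic cost fall into three groups. The first uses smoothness in $\mathbb R^d$ to obtain the rate $n^{-1/2}$, with constants depending on $d$ and $\epsilon$ [7, 14].

The second group avoids the ambient dimension. Rigollet and Stromme [16] treat bounded costs, with constants exponential in $1/\epsilon$. Stromme [17] and González-Sanz, Nutz and Stromme [8] bound the error through the $L^2$ norm of the optimal density, and then through covering numbers. Groppe and Hundrieser [9] use the metric entropy of the dual potentials.

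The third group concerns optimality and is closest to this paper. For the cost $\|x-y\|^p$ on $[0,1]^d$, with $s=\min(p,2)$ and fixed $d>2s$, Leung, Okada and Wong [12] prove the minimax rate $\min\{n^{-s/d},n^{-1/2}\epsilon^{1-d/(2s)}\}$ up to logarithms.

**Motivations.** Universal kernels have no finite basis, and their feature sets may have infinite covering numbers. The unregularized cost may then admit no uniform rate at all, while the HSD still does. Even for the linear kernel, the results of [12] do not cover a dimension that grows with $1/\epsilon$. These cases call for a complexity measure that accounts for the entropy term and gives both upper and lower bounds.

**Contributions.**

- We define the Sinkhorn dimension $m$ and prove a bound of the form (1) for every bounded kernel, with no basis assumption (Thm. 1). The main step is a spectral inequality for all entropic couplings (Prop. 2).
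- We prove lower bounds for each individual kernel (Thm. 2). They match up to a fourth power of a logarithm for the empirical HSD, and up to a subpolynomial factor for arbitrary estimators.
- We evaluate $m$ for kernels of growing rank and for Gaussian kernels of any bandwidth at most one (Cors. 1 and 2).

## 2. Preliminary

Let $k$ be a bounded kernel on a measurable space $\mathcal X$, with a measurable feature map $\phi$ into a separable Hilbert space $\mathcal H$. Put $c_{\mathcal H}(x,y)=\|\phi(x)-\phi(y)\|^2$.

**Definition 1 (HSD [13]).** *For probability measures $\mu,\nu$ on $\mathcal X$,*

$$\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c_{\mathcal H}\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$

We work in units of $\epsilon$:

$$c=c_{\mathcal H}/\epsilon,\qquad S=\mathcal S_{\mathcal H,\epsilon}/\epsilon,\qquad \Delta=\sup c.$$

Throughout we assume $\Delta\ge1$, so $\epsilon$ is at most the squared diameter of $\phi(\mathcal X)$. The letter $C$ denotes absolute constants. We write $\mu_n,\nu_n$ for the empirical measures of two independent i.i.d. samples of size $n$, and $\hat S=S(\mu_n,\nu_n)$.

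**Definition 2 (Sample complexity).** *Let $n_{\rm emp}(\eta,\delta)$ be the least $n_0$ such that, for all $n\ge n_0$ and all $\mu,\nu$,*

$$\mathbb P\big(|\mathcal S_{\mathcal H,\epsilon}(\mu_n,\nu_n)-\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)|\le\epsilon\eta\big)\ge1-\delta.$$

*Let $n_{\rm opt}(\eta,\delta)\le n_{\rm emp}(\eta,\delta)$ be the least $n\geq 1$ at which some estimator has this guarantee.*

We recall duality for finitely supported measures [15]. For all $f,g$,

$$S(\mu,\nu)\ge\mu(f)+\nu(g)+1-\iint e^{f(x)+g(y)-c(x,y)}\,d\mu\,d\nu. \tag{2}$$

With $g^c(x)=-\log\sum_y\nu_ye^{g(y)-c(x,y)}$, we also have

$$S(\mu,\nu)=\max_gF_\mu(g),\qquad F_\mu(g)=\nu(g)+\mu(g^c). \tag{3}$$

A maximizer satisfies $g(y)=-\log\sum_x\mu_xe^{g^c(x)-c(x,y)}$.

The map $g\mapsto g^c$ is 1-Lipschitz in the sup norm, and $g^c$ has oscillation at most $\Delta$. Hence $S$ is convex and $\Delta$-Lipschitz for total variation in each argument. McDiarmid's inequality gives, for arbitrary $\mu,\nu$,

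$$\mathbb P\big(\pm(\hat S-\mathbb E\hat S)\ge s\big)\le e^{-ns^2/\Delta^2}. \tag{4}$$

Finally, if a cost depends on $x$ and $y$ only through finite-valued maps, its entropic value equals that of the image measures. Data processing gives one inequality, and pulling back the optimal density gives the other. We may therefore treat repeated points as distinct labels.

## 3. Sinkhorn dimension

Section 3.1 defines the dimension, and Section 3.2 relates it to entropic couplings. All proofs are in the supplement.

### 3.1. Formulation

Call an $N\times N$ matrix $G$ *admissible* if $G_{ii}=1$ for all $i$ and

$$G_{ij}=e^{a_i+b_j-c(x_i,y_j)}$$

for some $x_i,y_j\in\mathcal X$ and $a_i,b_j\in\mathbb R$. Write $\operatorname{off}(G)=\sum_{i\ne j}G_{ij}$.

**Definition 3 (Sinkhorn dimension).** *For $\tau>0$, let $N(\tau)$ be the largest size $N$ of an admissible matrix with $\operatorname{off}(G)\le\tau N$. For $\eta\in(0,1]$, set*

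$$M(t)=t^2N(\eta e^{-t}),\qquad m=\sup_{1\le t\le\Delta}M(t),\qquad \ell=\log(em/\eta).$$

The function $N$ is nondecreasing and at least 1, so $m\ge\Delta^2$. For a subset $K$ of $\mathcal H$, let $P(K,\tau)$ be the largest $N$ for which some $z_1,\dots,z_N\in K$ satisfy $\sum_{i\ne j}e^{-\|z_i-z_j\|^2/\epsilon}\le\tau N$.

**Proposition 1 (Geometric bounds).** *We have $N(\tau)\le1+\tau e^\Delta$, and hence $m\le\Delta^2+\eta e^\Delta$. With $\Phi=\phi(\mathcal X)$,*

$$P(\Phi,\tau)\le N(\tau)\le P\big(\tfrac12(\Phi+\Phi),\tau\big).$$

*In particular, $N(\tau)=P(\Phi,\tau)$ when $\Phi$ is convex.*

**Remark.** Without convexity, packing $\Phi$ at scale $\sqrt\epsilon$ can give the wrong answer. Let $K=\lfloor e^{1/\sqrt\epsilon}\rfloor$, and take the features $x_{ij}=(e_i,\sqrt\epsilon\,e_j)$ and $y_{ij}=(\sqrt\epsilon\,e_i,e_j)$ in $\mathbb R^{2K}$. They are covered by $2K$ balls of radius $\sqrt\epsilon$. Yet the matrix $\exp(-2(1_{i\ne i'}+1_{j\ne j'})/\sqrt\epsilon)$ is admissible, and its off-diagonal row sums tend to zero. So $m\ge K^2$ for fixed $\eta$ and small $\epsilon$.

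### 3.2. Discrete entropic couplings

Let $\pi_{xy}=e^{a_x+b_y-c(x,y)}$ be a probability measure on a finite product, with marginals $\mu,\nu$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the matrix $(\pi_{xy}/\sqrt{\mu_x\nu_y})$.

**Proposition 2 (Spectral bound).** *For every such $\pi$ and all $0<\tau\le\rho\le1/2$,*

$$\sum_l\lambda_l\le\frac{N(\tau)}\tau,\qquad \#\{l:\lambda_l\ge1-\rho\}\le2^{12}\rho\,\frac{N(\tau)}\tau.$$

*Consequently,*

$$\sum_l\frac{\lambda_l}{1+\tau-\lambda_l}\le C\log(1/\tau)\,\frac{N(\tau)}\tau. \tag{5}$$

The sum $\sum_l\lambda_l$ is the squared $L^2$ norm of the density, the quantity used in [17, 8]. The count of eigenvalues near 1 is what yields the correct dependence on $\Delta$ and $\eta$. Its proof starts from a spectral embedding, as in higher-order Cheeger inequalities [11], and rounds it by determinantal sampling.

## 4. Theoretical properties

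We treat the *bias*, the *sample complexity* and its *optimality* in turn.

### 4.1. Bias

Two lemmas control the dual potentials, one at fine scales and one at coarse scales. The first rests on a form of the duality between the Wright–Fisher diffusion and the coalescent [6].

**Lemma 1.** *Let $V$ be $C^2$ near a finite probability simplex. Suppose that $\nabla^2V(w)\succeq0$ and $\sum_xw_x\partial_x^2V(w)\le A$ on the simplex. Then $\mathbb EV(\mu_n)\le V(\mu)+A/n$.*

For the second, take two families $\mathcal A,\mathcal B$ of at most $R$ points of $\mathcal X$, with $R\ge3$. Let $\mathcal G$ consist of the functions

$$g(y)=-\log\sum_{x\in\mathcal A}\alpha_xe^{-c(x,y)},\qquad y\in\mathcal B,$$

with $\alpha\ge0$ and $\min g=0$. Put $m_T=\max\{\Delta^2,\sup_{T\le s\le\Delta}M(s)\}\le m$, where an empty supremum is zero.

**Lemma 2.** *Let $T\ge\log(R/\eta)$ and $h=\log(R\Delta/\eta)$. There is a finite $4T$-net $\mathcal G_0\subset\mathbb R^{\mathcal B}$ of $\mathcal G$ in the sup norm with $T^2\log|\mathcal G_0|\le Ch^2m_T$. Moreover,*

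$$\mathbb E\max_{g\in\mathcal G_0}|Z(g)-Z(0)|\le Cvh^2\sqrt{m_T}$$

*for every centered process $Z$ whose increments are sub-Gaussian with parameter $v\|g-g'\|_\infty$.*

Together with Prop. 2, these lemmas give the following bound.

**Proposition 3 (Bias).** *For all $\mu,\nu$ and all $n\ge\max\{3,m/\eta^2\}$,*

$$0\le\mathbb E\hat S-S(\mu,\nu)\le C(\log n)^2\sqrt{m/n}.$$

### 4.2. Sample complexity

**Theorem 1 (Upper bound).** *For every bounded kernel, $\eta\in(0,1]$ and $\delta\in(0,1)$,*

$$n_{\rm emp}(\eta,\delta)\le C\,\frac{m\,\ell^4+\Delta^2\log(2/\delta)}{\eta^2}.$$

### 4.3. Optimality

**Theorem 2 (Lower bounds).** *There is an absolute $\eta_0>0$ such that, for every bounded kernel, $\eta\le\eta_0$ and $\delta\le1/8$,*

$$n_{\rm emp}(\eta,\delta)\ge\frac{m+\Delta^2\log(2/\delta)}{C\eta^2},\qquad n_{\rm opt}(\eta,\delta)\ge\frac{m\,\omega^{-20}+\Delta^2\log(2/\delta)}{C\eta^2},$$

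*where $\omega=\exp\sqrt{\log(\Delta\ell)\log\ell}$.*

The upper and lower bounds concern the same kernel and the same accuracy. Since $\log\Delta\le\ell/2$, we have $\log\omega=o(\ell)$. Thus

$$n_{\rm opt}(\eta,1/8)=(m/\eta^2)^{1+o(1)}\qquad\text{as } m/\eta^2\to\infty,$$

uniformly over kernels and $\epsilon$. When $\Delta$ is at most a fixed power of $\ell$, so is $\omega$.

## 5. Applications

### 5.1. Kernels of finite rank

For $\alpha>0$, define

$$\psi(\alpha)=\min_{0\le\rho<1}\Big\{2(1-\rho)-\frac\alpha2\log(1-\rho^2)\Big\}.$$

The minimum is attained at $\rho=(\sqrt{\alpha^2+16}-\alpha)/4$. For example, $\psi(3)=1+\frac32\log\frac43$.

**Corollary 1.** *Fix $\eta\le\eta_0$ and $\delta\le1/8$. Let $\epsilon\to0$ with $d\epsilon\to\alpha\in(0,\infty)$. Uniformly over kernels with $\dim\mathcal H\le d$ and $k(x,x)\le1$,*

$$n_{\rm emp}\le\exp\big((\psi(\alpha)+o(1))/\epsilon\big).$$

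*For the linear kernel on the unit ball of $\mathbb R^d$, both $\epsilon\log n_{\rm emp}$ and $\epsilon\log n_{\rm opt}$ tend to $\psi(\alpha)$.*

So if $m_0$ in (1) is the rank, then $M_0$ cannot in general be polynomial in $m_0$ and $1/\epsilon$.

### 5.2. The Gaussian kernel

The experiments of [13] use $k(x,y)=\exp(-\|x-y\|^2/\sigma^2)$.

**Corollary 2.** *For this kernel on $[0,1]^d$ and all $\sigma,\epsilon,\eta\in(0,1]$, put*

$$m^*=\epsilon^{-2}+\min\big\{\sigma^{-d}\epsilon^{-\max(2,d/2)},\ \eta e^{2/\epsilon}\big\},\qquad L=\log(em^*/\eta).$$

*Then $m^*/(C_dL^{d+2})\le m\le C_dm^*$. For $\eta\le\eta_0$, up to powers of $L$ and constants depending on $d$, $n_{\rm emp}(\eta,1/8)$ therefore equals*

$$\frac1{\epsilon^2\eta^2}+\min\Big\{\frac1{\sigma^d\epsilon^{\max(2,d/2)}\eta^2},\ \frac{e^{2/\epsilon}}\eta\Big\}.$$

The cost of a small bandwidth thus saturates, and the saturated term grows only like $1/\eta$.

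## 6. Conclusion

Nearly diagonal submatrices of the Gibbs kernel determine how many samples the HSD requires. Some gaps remain. The factor $\ell^4$ is not always needed, since the upper bound of [12] for power costs has no logarithm. We have not shown that $\omega$ can be replaced by a power of $\ell$ for every kernel. Our lower bounds also do not address accuracies coarser than $\eta_0\epsilon$.

## Supplement

### A. Proof of Proposition 1

Write $c_{ij}=c(x_i,y_j)$. Every admissible matrix satisfies

$$\tfrac12(G_{ij}+G_{ji})\ge\sqrt{G_{ij}G_{ji}}=e^{-(c_{ij}+c_{ji}-c_{ii}-c_{jj})/2}. \tag{6}$$

The right side is at least $e^{-\Delta}$, so $N(\tau)\le1+\tau e^\Delta$. The bound on $m$ follows from $t^2e^{-t}\le1$.

Taking $y_i=x_i$ and $a=b=0$ shows $P(\Phi,\tau)\le N(\tau)$. For the other bound we use Minty's change of variables, which was applied to entropic transport in [4]. With $z_i=(\phi(x_i)+\phi(y_i))/2$,

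$$\tfrac\epsilon2(c_{ij}+c_{ji}-c_{ii}-c_{jj})=\langle\phi(x_i)-\phi(x_j),\phi(y_i)-\phi(y_j)\rangle\le\|z_i-z_j\|^2.$$

Summing (6) over $i\neq j$ finishes the proof. ∎

### B. Proof of Proposition 2

Let $p=d\pi/d(\mu\otimes\nu)$. For any pairs $z_i=(x_i,y_i)$, the matrix

$$G_{ij}=p(x_i,y_j)\big/\sqrt{p(z_i)p(z_j)}$$

is admissible. We choose the pairs at random in two ways.

**The trace.** Put $Z=\sum_l\lambda_l=\mathbb E_\pi p$. Draw $K=\lfloor\tau Z\rfloor+1$ independent pairs from $p\pi/Z$. Let $U(x)=\mathbb E_\pi[\sqrt p\mid x]$ and $U'(y)=\mathbb E_\pi[\sqrt p\mid y]$. By Cauchy–Schwarz and Jensen, for $i\ne j$,

$$\mathbb EG_{ij}=Z^{-2}\,\mathbb E_\pi[U(x)U'(y)]\le1/Z.$$

Thus $\mathbb E\operatorname{off}(G)\le K(K-1)/Z\le\tau K$, and $N(\tau)\ge K>\tau Z$.

**Eigenvalues near 1.** Suppose $\lambda_1,\dots,\lambda_K\ge1-\rho$. Write $p(x,y)=\sum_l\sqrt{\lambda_l}\,\varphi_l(x)\chi_l(y)$, with orthonormal systems in $L^2(\mu)$ and $L^2(\nu)$. Put $F=(\varphi_l)_{l\le K}$ and $\tilde F=(\chi_l)_{l\le K}$. Call $(x,y)$ *good* if $p(x,y)\ge|F(x)|^2/8$.

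We have $\mathbb E_\pi\langle F,\tilde F\rangle\ge K/\sqrt2$. By Cauchy–Schwarz in $L^2(\mu\otimes\nu)$, the pairs that are not good contribute at most

$$\big(\mathbb E_{\mu\otimes\nu}\langle F,\tilde F\rangle^2\big)^{1/2}\big(\mathbb E_\pi[p\,1_{\rm not\ good}]\big)^{1/2}\le\sqrt K\sqrt{K/8}.$$

The good pairs contribute at most $(K\,\mathbb E_\pi[|F|^21_{\rm good}])^{1/2}$. Therefore

$$\mathbb E_\pi[|F|^21_{\rm good}]\ge K/8. \tag{7}$$

Draw $x_1,\dots,x_K$ with density $\det[\varphi_l(x_i)]^2/K!$ relative to $\mu^{\otimes K}$. This projection determinantal process [10] has one-point intensity $|F(x)|^2$ and two-point intensity

$$|F(x)|^2|F(x')|^2-\langle F(x),F(x')\rangle^2\le|F(x)|\,|F(x')|\,|F(x)-F(x')|^2.$$

The inequality follows from $1-\cos^2\theta\le2(1-\cos\theta)$.

Draw $y_i\sim\pi(\cdot\mid x_i)$ independently and keep the good pairs. By (7), their expected number is at least $K/8$. Their matrix satisfies

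$$\mathbb E\operatorname{off}(G)\le8\sum_{x,x',y'}\mu_x\,p(x,y')\,\pi_{x'y'}|F(x)-F(x')|^2=16\sum_{l\le K}(1-\lambda_l)\le16K\rho.$$

For the equality, note that $x,x'$ are conditionally i.i.d. given $y'$ under these weights, and $\mathbb E_\pi[\varphi_l\mid y]=\sqrt{\lambda_l}\chi_l(y)$.

By the definition of $N(\tau)$, every admissible matrix of size $K'$ satisfies $K'-\operatorname{off}(G)/\tau\le N(\tau)$. Keep each good pair independently with probability $\theta=\tau/(256\rho)$ and take expectations:

$$N(\tau)\ge\theta K/8-16\theta^2K\rho/\tau=2^{-12}K\tau/\rho.$$

**Inequality (5).** The terms with $1-\lambda_l>1/4$ sum to at most $4N(\tau)/\tau$. Group the others by the least $\rho=2^j\tau$, $j\ge0$, with $1-\lambda_l\le\rho$. Then $\rho\le1/2$, and each term in the group is at most $2/\rho$. Each of the at most $\log_2(1/\tau)$ groups contributes at most $2^{13}N(\tau)/\tau$. ∎

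### C. Proof of Lemma 1

For $j\ge2$, let $\mathbb E_j$ denote the uniform average over the simplex in $\mathbb R^j$. Let $\mathbb E_j^\partial$ denote the uniform average over a uniformly chosen facet. Put

$$\mathcal Lh(q)=\sum_iq_i\partial_i^2h(q)-q^\top\nabla^2h(q)\,q.$$

We claim that

$$\mathbb E_j^\partial h-\mathbb E_jh=\frac{\mathbb E_j\mathcal Lh}{j(j-1)}. \tag{8}$$

Let $h=\prod_iq_i^{\alpha_i}$ have degree $D$ and involve $s$ variables. The Dirichlet formula $\mathbb E_jh=(j-1)!\prod_i\alpha_i!/(j-1+D)!$ shows that both sides of (8) equal

$$\mathbb E_jh\cdot\frac{jD-s(j-1+D)}{j(j-1)}.$$

Polynomial approximation in $C^2$ proves (8) in general.

Let $X_i$ be i.i.d. from $\mu$, and put $v_j=\mathbb E\,\mathbb E_jV(\sum_{i\le j}q_i\delta_{X_i})$. The function $h(q)=V(\sum_iq_i\delta_{X_i})$ satisfies $\mathcal Lh\le A$. So (8) gives $v_{j-1}-v_j\le A/(j(j-1))$.

Since $\mathbb E_j\sum_iq_i^2\to0$, we have $v_j\to V(\mu)$. Summing over $j>n$ yields $v_n\le V(\mu)+A/n$. Jensen's inequality in $q$ gives $\mathbb EV(\mu_n)\le v_n$. ∎

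### D. Proof of Lemma 2

As for the fat-shattering dimension [1], we bound sup-norm covering numbers by a combinatorial quantity. Every $g\in\mathcal G$ takes values in $[0,\Delta]$, so $\{0\}$ is a $4s$-net when $s>\Delta$.

Fix $s\in[T,\Delta]$, and put $N=N(\eta e^{-s})$. Given $g\in\mathcal G$, let $a_x=\log\alpha_x$ and

$$\tilde g(y)=\min_x\{c(x,y)-a_x\},$$

with minimizer $x(y)$. Then $g\le\tilde g\le g+\log R$. Define

$$d(y,y')=c(x(y),y')-a_{x(y)}-\tilde g(y')\ge0,$$

and draw an arc $y\to y'$ when $d(y,y')\le2s$.

If a set $I$ has no arcs between distinct members, then $(e^{-d(y,y')})_{y,y'\in I}$ is admissible. Its off-diagonal row sums are at most $Re^{-2s}\le\eta e^{-s}$. Hence $|I|\le N$.

We now use the greedy domination argument of [2]. By Turán's theorem, every nonempty vertex set contains a vertex with arcs to at least a fraction $1/(2N)$ of that set, counting its loop. Removing such neighborhoods repeatedly gives a set $I'$ of at most $3N\log R$ vertices with arcs to all of $\mathcal B$.

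The function $\min_{y\in I'}\{c(x(y),\cdot)-a_{x(y)}\}$ is within $2s$ of $\tilde g$. Each $a_{x(y)}$ lies in $[-\Delta-\log R,\Delta]$. Rounding these numbers to integers gives a function within $\log R+2s+1\le4s$ of $g$. There are at most $(R(2\Delta+\log R+3))^{3N\log R}$ such functions. We thus have a $4s$-net of log-cardinality at most $Ch^2N(\eta e^{-s})$.

Let $\mathcal G_0$ be the net at $s=T$, and chain along $s_j=2^jT$ until the net is $\{0\}$. After unused net points are discarded, each point at level $j$ is within $12s_j$ of a point at level $j+1$. The sub-Gaussian maximal inequality bounds the contribution of level $j$ by $Cvh\sqrt{M(s_j)}$. There are at most $Ch$ levels. ∎

### E. Proofs of Proposition 3 and Theorem 1

Set

$$R=n^2,\qquad T=\log(R/\eta),\qquad r=4T,\qquad \tau=r^{-1}\sqrt{m/n}.$$

Since $\Delta/\eta\le\sqrt n$, both $r$ and $h=\log(R\Delta/\eta)$ are at most $C\log n$. Also $\tau r\le1$ and $\tau\le\eta/e$, so $N(\tau)\le m$. In Steps 1 and 2, assume that $\mu,\nu$ have at most $R$ atoms each.

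**Step 1: potentials near a fixed $g_0$.** We relax the second marginal, as in unbalanced transport [5]. For a probability vector $w$ on $\operatorname{supp}\mu$, define

$$V(w)=\max_g\Big\{\nu(g_0)+\nu\Big(\frac{1-e^{-\tau(g-g_0)}}\tau\Big)+\sum_xw_x\,g^c(x)\Big\}.$$

The objective is strictly concave and tends to $-\infty$ as $\|g\|_\infty\to\infty$. We have $(1-e^{-\tau s})/\tau\le s$ for all $s$, and $(1-e^{-\tau s})/\tau\ge s-\tau s^2$ when $|\tau s|\le1$. Hence

$$V(\mu)\le S(\mu,\nu),\qquad \sup_{\|g-g_0\|_\infty\le r}F_w(g)\le V(w)+\tau r^2.$$

At the maximizer, put $Q_{xy}=\nu_ye^{g^c(x)+g(y)-c(x,y)}$ and $\nu'=e^{-\tau(g-g_0)}\nu$. The first-order condition is $Q^\top w=\nu'$. The negative Hessian in $g$ is

$$H=(1+\tau)\operatorname{diag}(\nu')-Q^\top\operatorname{diag}(w)Q\succ0.$$

By the implicit function theorem, $V$ extends smoothly to a neighborhood of the simplex, and $\nabla^2V=QH^{-1}Q^\top\succeq0$ on the simplex. Therefore

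$$\sum_xw_x\partial_x^2V(w)=\operatorname{tr}\big(H^{-1}Q^\top\operatorname{diag}(w)Q\big)=\sum_l\frac{\lambda_l}{1+\tau-\lambda_l}.$$

Here the $\lambda_l$ belong to the coupling $w_xQ_{xy}$, restricted to the support of $w$. This coupling has the form required in Prop. 2. Lemma 1 and (5) give

$$\mathbb E\sup_{\|g-g_0\|_\infty\le r}F_{\mu_n}(g)-S(\mu,\nu)\le\tau r^2+\frac{Cm\log(1/\tau)}{\tau n}\le C(\log n)^2\sqrt{\frac mn}. \tag{9}$$

**Step 2: all potentials.** Take $\mathcal G_0$ from Lemma 2 for the two supports. Put

$$Z(g)=(\mu_n-\mu)(g^c),\qquad U(g_0)=\sup_{\|g-g_0\|_\infty\le r}F_{\mu_n}(g)-Z(g_0).$$

Some maximizer of $F_{\mu_n}$ lies in $\mathcal G$, so

$$S(\mu_n,\nu)\le\max_{\mathcal G_0}U+\max_{\mathcal G_0}Z.$$

By Hoeffding's lemma, Lemma 2 applies to $Z$ with $v=n^{-1/2}$. It gives $\mathbb E\max Z\le Ch^2\sqrt{m/n}$.

The variable $U(g_0)$ depends on the sample only through the averages $\mu_n(g^c-g_0^c)$. Changing one observation therefore changes it by at most $2r/n$. Thus

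$$\mathbb E\max U\le\max\mathbb EU+Cr\sqrt{\log|\mathcal G_0|/n}\le\max\mathbb EU+Ch\sqrt{m/n}.$$

With (9), this bounds $\mathbb ES(\mu_n,\nu)-S(\mu,\nu)$ by $C(\log n)^2\sqrt{m/n}$. Applying the same bound to the other marginal, conditionally on $\mu_n$, bounds $\mathbb E\hat S-S(\mu,\nu)$.

**Step 3: any finite support.** Let $\beta(n)=\mathbb ES(\mu_n,\nu_n)$. From each of two samples of size $n^2$, draw $n$ indices with replacement. Conditionally on the large samples, Step 2 applies to these draws.

Replacing every repeated index by a fresh observation produces i.i.d. samples from $\mu$ and $\nu$. The expected total number of replacements is at most 1, and each changes $S$ by at most $\Delta/n$. Hence

$$\beta(n)\le\beta(n^2)+C(\log n)^2\sqrt{m/n}.$$

Iterate along $n,n^2,n^4,\dots$. The errors sum to at most $C(\log n)^2\sqrt{m/n}$, and $\beta$ tends to $S(\mu,\nu)$ by continuity in total variation. Separate convexity gives $\beta(n)\ge S(\mu,\nu)$.

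**Step 4: arbitrary measures.** By separability, there are finite-valued measurable maps $q_j:\mathcal X\to\mathcal X$ such that $r_j(x)=\|\phi(x)-\phi(q_jx)\|\to0$ boundedly. We have

$$|c(x,y)-c(q_jx,q_jy)|\le2\sqrt{\Delta/\epsilon}\,\big(r_j(x)+r_j(y)\big).$$

Passing to the image measures therefore changes both $S(\mu,\nu)$ and $\mathbb E\hat S$ by at most $2\sqrt{\Delta/\epsilon}\,(\mu(r_j)+\nu(r_j))$, which tends to zero. This proves Prop. 3.

For $n\ge Cm\ell^4/\eta^2$, Prop. 3 bounds the bias by $\eta/2$. For $n\ge4\Delta^2\log(2/\delta)/\eta^2$, (4) bounds the fluctuation by $\eta/2$ with probability at least $1-\delta$. This proves Thm. 1. ∎

### F. Proof of Theorem 2

We take $\eta_0$ sufficiently small. This makes $\ell\ge\log(1/\eta_0)$ as large as needed.

**Step 1: the confidence term.** Choose $x,x'$ with $c(x,x')\ge\Delta/2$. Let $\nu=\delta_x$, and let $\mu_\pm$ give mass $1/2\pm3\eta/\Delta$ to $x'$ and the rest to $x$. The two values of $S$ differ by at least $3\eta$, while $\mathrm{KL}(\mu_+\|\mu_-)\le C\eta^2/\Delta^2$. The Bretagnolle–Huber inequality forces $2\delta\ge\frac12e^{-Cn\eta^2/\Delta^2}$. Hence

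$$n_{\rm opt}\ge\Delta^2\log(2/\delta)/(C\eta^2). \tag{10}$$

It remains to prove the terms involving $m$, for $\delta=1/8$.

**Step 2: a dual inequality.** This step extends the construction of [12, Lem. 3.2] from separated Euclidean points to admissible matrices.

Fix $t\in[1,\Delta]$ and an admissible $G$ of size $N=N(\eta e^{-t})$ with $\operatorname{off}(G)\le\eta e^{-t}N$. View probability vectors as measures on the points $x_i$ or $y_j$, and let $u$ be uniform. The diagonal coupling gives $S(u,u)\le\langle u,a+b\rangle+\log N$.

For a probability vector $p$, put $s_i=t\,1\{p_i>1/N\}$. Inequality (2) with $f_i=a_i+s_i$ and $g_j=b_j+\log N-s_j$ yields

$$S(p,u)-S(u,u)\ge\langle p-u,a\rangle+\frac t2\|p-u\|_1-e^t\sum_{i\ne j}p_iG_{ij}. \tag{11}$$

**Step 3: the empirical HSD.** By (10), we may assume that $m/\Delta^2$ exceeds a large absolute constant. Choose $t$ with $M(t)\ge m/2$, so that $N\ge2$. Let $n=\lfloor M(t)/(28\eta)^2\rfloor\ge N$, and sample from $(u,u)$.

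A $\mathrm{Bin}(n,1/N)$ variable has variance $v\ge n/(2N)\ge1/2$ and fourth central moment at most $5v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. So the histogram $\hat p$ of the first sample satisfies $\mathbb E\|\hat p-u\|_1\ge\sqrt{N/(10n)}$. Convexity in the second marginal and (11) give

$$\mathbb E\hat S-S(u,u)\ge\tfrac17\sqrt{M(t)/n}-\eta\ge3\eta.$$

By (4), the error exceeds $\eta$ with probability at least $1-e^{-4n\eta^2/\Delta^2}\ge1/2$. Thus $n_{\rm emp}>n$, which proves the first bound.

**Step 4: two priors.** For arbitrary estimators we use moment matching, as in [3, 12]. Fix an integer $J\ge1$ and $W\ge4$. Let $L_0,\dots,L_J$ be the Lagrange polynomials for the nodes $Wj^2$, $0\le j\le J$. Put $\beta_j=(L_j(1)+L_j(-1))/2$. For $j\ge1$,

$$L_j(x)=\frac{\kappa_jx}{Wj^2}\prod_{1\le i\le J,\ i\ne j}\Big(1-\frac x{Wi^2}\Big),\qquad|\kappa_j|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2.$$

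At $x=\pm1$ the product lies in $[1-2/W,1+3/W]$. Hence $|\beta_j|\le5/(Wj)^2$ for $j\ge1$, and $\beta_0=1-\sum_{j\ge1}\beta_j>0$. Define probability measures

$$P_0\propto\sum_j\beta_j^+\delta_{Wj^2},\qquad P_1\propto\tfrac12(\delta_1+\delta_{-1})+\sum_j\beta_j^-\delta_{Wj^2}.$$

Interpolation is exact up to degree $J$. So the two normalizing constants agree and lie in $[1,1+9/W^2]$, and the first $J$ moments agree. Both measures live on $[-1,WJ^2]$, and

$$\mathbb E_0|\xi|\le5J/W,\qquad \mathbb E_0\xi^2\le5J^3. \tag{12}$$

**Step 5: one scale.** Suppose that $t\in[1,\Delta]$ satisfies

$$m_{\omega t}\le M(t)/\ell^9. \tag{13}$$

We claim that

$$n_{\rm opt}\ge M(t)/(C\eta^2\omega^2\ell^8). \tag{14}$$

Take $G$ as in Step 2. Note that $\omega\ge\ell$ and $\ell^9\le N\le e^\ell$. Set

$$J=\lceil4\ell\rceil,\qquad W=\omega\ell^2,\qquad\gamma=600\eta/t\le1/2.$$

Draw $\xi_1,\dots,\xi_N$ independently from $P_0$ or from $P_1$. Let $p_i=(1+\gamma\xi_i)/(N(1+\gamma\bar\xi))$, where bars denote coordinate averages. For every vector $f$,

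$$|\langle p-u,f\rangle|\le\frac{2\gamma}N\Big|\sum_i(\xi_i-\mathbb E\xi)(f_i-\bar f)\Big|. \tag{15}$$

*Under $P_0$.* By (3), $S(p,u)-S(u,u)\le\sup_{f\in\mathcal G}\langle p-u,f\rangle$, where $\mathcal A=(y_j)$ and $\mathcal B=(x_i)$. Symmetrize (15) with random signs and condition on $\xi$. Apply Lemma 2 with $R=N$, $T=\omega t$ and $v=2\|\xi\|_2$, noting that $h\le2\ell$. Passing to the net costs at most $8T\|\xi\|_1$. By (12) and (13),

$$\mathbb E_0\sup_{f\in\mathcal G}|\langle p-u,f\rangle|\le\frac{C\gamma}N\Big(\frac{TNJ}W+\ell^2\sqrt{m_TNJ^3}\Big)\le\frac{C\eta}\ell.$$

So $S(p,u)\le S(u,u)+\eta$ with probability at least $0.9$.

*Under $P_1$.* We bound the three terms of (11).

- By Chebyshev's inequality, with probability at least $0.98$, each of the values $\pm1$ occurs at least $N/3$ times and $\bar\xi\le1$. Then $\|p-u\|_1\ge\gamma/3$, so the middle term is at least $100\eta$.
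- Since $\mathbb Ep_i\le3/N$, the subtracted term has mean at most $3\eta$. It is at most $60\eta$ with probability at least $0.95$.
- We have $a_i-a_j=\log G_{ij}+c_{ij}-c_{jj}\le\ell+\Delta$. By (12), (13) and (15), the linear term has root mean square at most $C\eta\ell^{5/2}\Delta/\sqrt{M(t)}\le C\eta/\ell^2$. Its absolute value is at most $\eta$ with probability at least $0.98$.

So $S(p,u)\ge S(u,u)+39\eta$ with probability at least $0.9$.

*Indistinguishability.* Put $\Lambda=(\gamma WJ^2)^{-2}$, and observe counts that are independent $\mathrm{Poi}(\Lambda(1+\gamma\xi_i))$ given $\xi$. Under $\mathrm{Poi}(\Lambda)$, the likelihood ratios for $\xi$ and $\xi'$ have inner product $e^{\Lambda\gamma^2\xi\xi'}$. The squared $L^2$ distance between the two mixture densities of one count is therefore

$$\sum_{l>J}\frac{(\Lambda\gamma^2)^l}{l!}\big(\mathbb E_0\xi^l-\mathbb E_1\xi^l\big)^2\le\sum_{l>J}\frac4{l!}\le e^{-J}.$$

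The two laws of the count vector are thus within $Ne^{-J/2}\le e^{-\ell}$ in total variation.

Suppose an estimator succeeds with $1\le n\le\Lambda N/200$. Given $\xi$, the total count is Poisson with mean at least $100n$, so it is below $n$ with probability at most $0.011$. Otherwise, randomly ordering the observations supplies $n$ i.i.d. draws from $p$. Draws from $u$ can be simulated.

Comparing the estimate with $S(u,u)+10\eta$ now tests $P_0$ against $P_1$, with each error probability at most $0.1+0.125+0.011<1/4$. This contradicts the total variation bound and proves (14).

**Step 6: choosing the scale.** Start from $t$ with $M(t)\ge m/2$. Whenever some $s\in[\omega t,\Delta]$ has $M(s)>M(t)/\ell^9$, replace $t$ by $s$. There are at most $\log\Delta/\log\omega$ replacements. Since $\log\Delta\,\log\ell\le(\log\omega)^2$, the final scale satisfies $M(t)\ge m\omega^{-9}/2$.

At that scale either (13) holds or $\Delta^2>M(t)/\ell^9$. Use (14) in the first case and (10) in the second. Both give $n_{\rm opt}\ge m\omega^{-20}/(C\eta^2)$. ∎

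### G. Proofs of the corollaries

**Corollary 1.** Let $E_d$ be the mean of $e^{-\|z-z'\|^2/\epsilon}$ for independent uniform points of the sphere $\mathbb S^d$. We use the classical fact that the uniform measure minimizes this energy. It holds because the kernel is positive definite and the uniform measure has constant potential.

Lifting the unit ball of $\mathbb R^d$ to a hemisphere of $\mathbb S^d$ does not decrease distances. So any $N$ points of the ball satisfy $\sum_{i,j}e^{-\|z_i-z_j\|^2/\epsilon}\ge N^2E_d$. By Prop. 1, $N(\tau)\le2/E_d$ for $\tau\le1$. Since $\Delta\le4/\epsilon$, we get $m\le32/(\epsilon^2E_d)$.

For the linear kernel, take $N=\lfloor\tau/E_{d-1}\rfloor+1$ independent uniform points of $\mathbb S^{d-1}$. Their expected off-diagonal sum is at most $\tau N$. Taking $\tau=\eta/e$ gives $m\ge\eta/(eE_{d-1})$.

Finally,

$$E_d=\frac{\int_{-1}^1e^{-2(1-\rho)/\epsilon}(1-\rho^2)^{(d-2)/2}\,d\rho}{\int_{-1}^1(1-\rho^2)^{(d-2)/2}\,d\rho}.$$

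Laplace's method shows that $-\epsilon\log E_d$ and $-\epsilon\log E_{d-1}$ tend to $\psi(\alpha)$. Thms. 1 and 2 complete the proof. ∎

**Corollary 2.** Here $1/\epsilon\le\Delta\le2/\epsilon$. Put $B=\sigma^{-d}\epsilon^{-\max(2,d/2)}$.

*Upper bound.* We have $\nabla_x^2c_{\mathcal H}\preceq4\sigma^{-2}I$ and $\|\nabla_xc_{\mathcal H}\|\le2/\sigma$. For an admissible matrix of size $N$, put $v_i=\nabla_xc_{\mathcal H}(x_i,y_i)$ and $z_i=x_i-\sigma^2v_i/8\in[-\frac14,\frac54]^d$. Taylor's theorem gives

$$\epsilon(c_{ij}+c_{ji}-c_{ii}-c_{jj})\le\langle v_j-v_i,x_i-x_j\rangle+\frac4{\sigma^2}\|x_i-x_j\|^2\le\frac4{\sigma^2}\|z_i-z_j\|^2.$$

For $t\in[1,\Delta]$, divide this cube into $K\le C_d\sigma^{-d}(\epsilon t)^{-d/2}$ cells of diameter at most $\sigma\sqrt{\epsilon t/2}$. At least $N^2/K-N$ ordered pairs of distinct indices share a cell. By (6), $\operatorname{off}(G)\ge e^{-t}(N^2/K-N)$. Hence $N(e^{-t})\le2K$ and $m\le C_dB$. Together with Prop. 1, this gives $m\le C_dm^*$.

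*Lower bound.* We have $m\ge\Delta^2\ge\epsilon^{-2}$. For the other term we take $x_i=y_i$ on a grid.

Suppose $\epsilon L\le1/4$. Let $t=1$ if $d\ge4$, and $t=1/(4\epsilon)$ otherwise. A grid of spacing $\sigma\sqrt{\epsilon(t+L)}$ has at least $\sigma^{-d}(2\epsilon tL)^{-d/2}$ points, with $c\ge t+L$ between distinct points. Any subset of at most $\lceil m^*\rceil$ points has off-diagonal row sums at most $\eta e^{-t}$. Thus $m\ge\min\{m^*,B/(C_dL^{d/2})\}$.

Suppose instead $\epsilon L>1/4$. A grid of spacing $\sigma/\sqrt\epsilon$ has at least $\sigma^{-d}\epsilon^{d/2}\ge B/(4L)^{d+2}$ points. Distinct points satisfy $k\le\epsilon$, so $e^{-c}\le e^{2-2/\epsilon}$. Thus

$$m\ge N(\eta/e)\ge\min\{B/(4L)^{d+2},\ e^{-3}\eta e^{2/\epsilon}\}.$$

In both cases $m\ge m^*/(C_dL^{d+2})$. The formula for $n_{\rm emp}$ follows from Thms. 1 and 2. ∎
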